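# Localisation in the Survival of the Fittest Algorithm: a Dickman Law in Low Dimensions and No Limiting Shape in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Many stochastic optimisation methods concentrate their trial points around the maximum of a fitness function. For annealing methods, the magnified peak is typically Gaussian. The Survival of the Fittest Algorithm (SoFA) of Morozov, Kuzenkov and Sandhu selects parents from its entire history, so its peak depends on all earlier rounds of selection. Here we ask what shape this peak has. We consider the practical version of SoFA in dimension $D$, with Cauchy mutations and $\epsilon_k=k^{-a}$, $1<a<1+1/D$, near a non-degenerate maximum. In every dimension the peak has width of exact order $k^{-1/2}$. For $D\le3$ its shape converges almost surely to an explicit non-Gaussian law, built from the Laplace transform of a Dickman distribution. For all sufficiently large $D$, almost surely no limiting shape exists. The cause is an instability of the delayed feedback created by the memory of the algorithm.

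## 1 Introduction

A convergence theorem for a stochastic search method says that its distribution of trial points approaches a delta function. The shape of the peak then determines the distribution of the error. For Boltzmann densities proportional to $J^k$, Laplace's method gives a Gaussian shape, and hence a gamma law for the loss of fitness. Gaussian limits also hold for annealing algorithms [1]. Gamma laws occur in models of selection and condensation [2–4], where they have been conjectured to be universal [2].

SoFA was introduced by Morozov, Kuzenkov and Sandhu [5], following [6]. At step $k$ it chooses one of all previous points with probability proportional to $J^k$, and mutates it. The convergence theorem of [5] concerns slowly shrinking Gaussian mutations. The computations there use rapidly shrinking Cauchy mutations, and Figure 4 of [5] shows the distribution of the next point narrowing during a run. Does this distribution have a limiting shape? To our knowledge, the question has not been considered. Limit theorems for measure-valued Pólya urns [7] and weighted recursive trees [8] do not cover it, because in SoFA the weight of a point depends on its position and changes at every step.

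In this paper we show that the answer depends on the dimension. We work in a range where mutations are smaller than the scale resolved by selection. For $D\le3$, the rescaled loss $k\log(J(z^*)/J(z_{k+1}))$ has a limiting density proportional to
$$q^{D/2-1}\exp\Big(-q-\big(1+\tfrac D2\big)\int_0^q\frac{1-e^{-s}}{s}\,ds\Big).$$
This is the only possible limit in any dimension. For large $D$, however, almost no run converges to it, even when $\log J$ is exactly quadratic.

Several ideas in the proofs have precedents. Ancestral lines are represented by independent Bernoulli variables as in [7, 8]. We pass to limits of time shifts as in stochastic approximation [9], and compare upper and lower limits as in Wright's work on delay equations [10]. Avoidance of unstable equilibria goes back to Pemantle [11], and comparison with a slightly perturbed process was used by Tarrès [12]. Our way of locating an unstable mode follows the principle of Yang and Lee [13].

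Section 2 sets out the algorithm and the notion of a profile. Section 3 treats arbitrary dimensions (3.1), low dimensions (3.2) and high dimensions (3.3). Section 4 discusses the results and their limitations, and Section 5 summarises them.

## 2 Methodology

### 2.1 Description of the algorithm

Let $P\subset\mathbb R^D$ be a closed rectangular box. Let $J$ be continuous and positive on $P$, with a unique point of maximum $z^*=0$ in the interior. We assume that
$$V(z):=\log\frac{J(0)}{J(z)}=Q(z)+o(|z|^2)\qquad(z\to0),$$
where $Q$ is a positive definite quadratic form. Thus $c|z|^2\le V(z)\le C|z|^2$ on $P$. Put $w_k=e^{-kV}$ on $P$ and $w_k=0$ elsewhere.

The algorithm is that of [5, Appendix A], with $\epsilon_k=k^{-a}$.

1. The point $z_1$ is uniform in $P$.
2. Given $z_1,\dots,z_k$, the reference point $\bar z$ equals $z_i$ with probability $w_k(z_i)/Z_k$, where $Z_k=\sum_{i\le k}w_k(z_i)\le k$.
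3. The point $z_{k+1}$ has density $K_k(\bar z,x)=A_k(\bar z)\varphi_k(x-\bar z)$ on $P$. Here $A_k(\bar z)\ge1$ is the normalising factor, and
$$\varphi_k(x)=\prod_{j=1}^D\frac{\sigma_k}{\pi(\sigma_k^2+x_j^2)},\qquad \sigma_k=(k+1)^{-a/2}.$$

Unless stated otherwise, we assume
$$1<a<1+1/D.$$

**Definition 2.1 (Successful run).** A run is *successful* if $\inf_kV(z_k)=0$.

**Lemma 1.** *A run is successful with positive probability. This probability is one if, at every $z\ne0$, the value of $J$ can be increased by changing a single coordinate. In almost every successful run, for all large $k$, the reference point satisfies $|\bar z|^2\le Ck^{-1}\log k$ with conditional probability at least $1/2$.*

The proof is in Appendix A. The single-coordinate condition holds for every $J$ when $D=1$. It also holds for products $\prod_jJ_j(x_j)$, however many local maxima they have, and for differentiable log-concave $J$.

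**Remark.** For $0<a<1$ the peak simply copies the mutation kernel (see Appendix A). This is why we take $a>1$.

### 2.2 The profile of localisation

Write
$$\alpha=\frac D2,\qquad\theta=1+\frac D2,\qquad \operatorname{Ein}(q)=\int_0^q\frac{1-e^{-s}}s\,ds .$$

**Definition 2.2 (Profile).** Let $p_k$ be the conditional density of $z_{k+1}$ given $z_1,\dots,z_k$. The *profile* at step $k$ is the probability density $f_k(y)=k^{-\alpha}p_k(y/\sqrt k)$.

**Definition 2.3 (Dickman profile).** The *Dickman profile* is the probability density
$$f_*(y)=N\exp\big(-Q(y)-\theta\operatorname{Ein}(Q(y))\big).$$
Under $f_*$, the variable $q=Q(y)$ has a law $\rho$ with density proportional to $q^{\alpha-1}e^{-q-\theta\operatorname{Ein}(q)}$. Averages over $\rho$ are denoted by $\langle\cdot\rangle$.

The function $e^{-\theta\operatorname{Ein}}$ is the Laplace transform of the generalised Dickman distribution with parameter $\theta$ [14], which explains the name.

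We shall also use
$$u_k=\sum_{i=0}^{k-1}p_i,\qquad G_k=\prod_{i=1}^{k-1}\Big(1+\frac1{Z_i}\Big),\qquad S_k(q)=\sum_{i=1}^{k-1}\frac{1-e^{-iq/k}}{Z_i}.$$
Informally, $u_k$ is the density of the accumulated population, and $G_k$ is the growth factor of a family placed exactly at the maximum. The quantity $S_k(q)$ is the logarithmic growth lost by a family with $V=q/k$.

## 3 Results

Fix $\delta$ with $0<8\delta<\min\{a-1,\,1-D(a-1)\}$, and let $\|\cdot\|$ be the supremum norm.

We use a standard concentration bound (cf. [15]). Let $x_1,\dots,x_n\in[0,B]$ be adapted, and let $M=\sum_i\mathbb E[x_i\mid\mathcal F_{i-1}]$. Then
$$\mathbb P\Big(\Big|\sum_i x_i-M\Big|>k^{-\delta}M+k^{2\delta}B\Big)\le2e^{-k^\delta}.\tag{1}$$
Indeed, $e^{sx}\le1+(s+s^2)x$ for $|s|\le1$ and $x\in[0,1]$. Hence $\exp\big((s\sum x_i-(s+s^2)M)/B\big)$ has mean at most one, and we take $s=\pm k^{-\delta}$. This argument works for any positive $\delta$.

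### 3.1 Localisation in an arbitrary dimension

**Theorem 1.** *In almost every successful run, $Z_k\asymp k$ and $G_k\asymp k^\theta$. The profiles are uniformly bounded and tight. There is a random $W\in(0,\infty)$ such that, locally uniformly in $y$,*
$$f_k(y)=\frac{WG_k}{k^\alpha Z_k}\exp\big(-Q(y)-S_k(Q(y))\big)+o(1).\tag{2}$$
*Moreover, $\min_{i\le k}|z_i|=k^{-1/2-1/D+o(1)}$.*

*Proof.* Constants may depend on the run, and indices are taken sufficiently large.

**Step 1: sampling noise.** Apply (1) to $w_k(z_i)$ and to $w_k(z_i)K_k(z_i,x)$, $i\le k$. Let $x$ run over a grid whose mesh is a sufficiently high power of $1/k$. The sums and their compensators have Lipschitz constants $O(k\sigma_k^{-D-1})$ in $x$, so the bounds extend to all of $P$.

The factor $A_k$ is bounded on $P$ and equals $1+O(\sigma_k)$ near $0$. Hence $w_kA_k=(1+O(\sigma_k))w_k+O(e^{-ck})$. By the Borel–Cantelli lemma, almost surely and uniformly on $P$,
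$$\begin{aligned}Z_kp_k&=(1+O(k^{-\delta}))\,(w_ku_k)*\varphi_k+O(k^{2\delta}\sigma_k^{-D}),\\ Z_k&=(1+O(k^{-\delta}))\int w_ku_k+O(k^{2\delta}).\end{aligned}\tag{3}$$

Lemma 1 gives $p_i(x)\ge c(\sigma_kk/\log k)^D$ for $k/2\le i<k$ and $|x|\le k^{-1/2}$. Summing over $i$, we obtain
$$\sigma_k^Du_k(x)\ge c\,k^{1-D(a-1)}(\log k)^{-D}\ge k^{5\delta}\qquad(|x|\le k^{-1/2}).\tag{4}$$
Fix a run satisfying (3) and (4).

**Step 2: ancestral lines.** Put $\gamma_i=1/(1+Z_i)$ and $\Gamma_{m,k}=\sum_{m\le i<k}\gamma_i$. The operators
$$T_iF=(1-\gamma_i)F+\gamma_i(w_iF)*\varphi_i,\qquad T_{m,k}=T_{k-1}\cdots T_m,$$
are positive contractions on bounded functions on $P$.

On an auxiliary probability space, take independent variables $B_i\sim\text{Bernoulli}(\gamma_i)$ and $\zeta_i\sim\varphi_i$. Set $X_k=x$ and $X_i=X_{i+1}+B_i\zeta_i$. Then
$$T_{m,k}F(x)=\mathbf E\Big[F(X_m)\prod_{m\le i<k:\,B_i=1}w_i(X_i)\Big].\tag{5}$$
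The square root is subadditive and $\mathbf E|\zeta_i|^{1/2}\le C\sigma_i^{1/2}$, so
$$\mathbf P\Big(\sum_{m\le i<k}B_i|\zeta_i|>r\Big)\le C\,\Gamma_{m,k}(\sigma_m/r)^{1/2}.\tag{6}$$

**Step 3: bounds for the population density.** Put
$$v_k=u_k/G_k,\qquad b=(1+a)/4,\qquad r_m=m^{-b},\qquad I_m=\inf_{|x|\le r_m}v_m(x).$$
By (3) and (4), for $m\le i<2m$,
$$v_{i+1}=(1-\gamma_i)v_i+\gamma_i\big[(1+O(m^{-\delta}))(w_iv_i)*\varphi_i+O(m^{-\delta}I_m)\big].\tag{7}$$
On the ball $|x|\le r_m$ we have $w_i\ge1-Cm^{-\delta}$. By (6), a line started in $|x|\le r_{2m}$ leaves this ball with probability at most $Cm^{-\delta}\Gamma_{m,k}$. Iterating (7) and using (5), we find for $m\le k\le2m$ that
$$\inf_{|x|\le r_{2m}}v_k(x)\ge I_m(1-Cm^{-\delta}\Gamma_{m,k}),\qquad \|v_k\|\le\|v_m\|e^{Cm^{-\delta}\Gamma_{m,k}}.\tag{8}$$

We claim that $\Gamma_{m,2m}\le\log^2m$. Otherwise, take the first $k\le2m$ with $\Gamma_{m,k}>\log^2m$. Then $\Gamma_{m,k}\le1+\log^2m$ and $G_k/G_m\ge e^{\Gamma_{m,k}}$. So (8) and (4) give $u_k(0)\ge\frac12e^{\log^2m}$, which contradicts the trivial bound $u_k\le Ck\sigma_k^{-D}$.

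The errors in (8) are therefore summable over $m=2^j$. Hence $\|v_k\|$ is bounded, and $I_{2^j}$ converges to some $W\in(0,\infty)$. By (7),
$$\sup_{k\ge m}\|v_k-T_{m,k}v_m\|\le C\sum_{i\ge m}\gamma_ii^{-\delta}\longrightarrow0\qquad(m\to\infty).\tag{9}$$
We also have $\Gamma_{1,k}\le C\log^3k$. The sum $Y_k=\sum_{i<k}i\gamma_i$ satisfies $(k-1)/2\le Y_k\le Ck\log^2k$.

**Step 4: flatness near the maximum.** Choose $\nu\in(1/a,\,1/(2b))$, and let $m=m(k)$ be the power of two in $(k^\nu/2,k^\nu]$. Since $a\le4b^2$, we have $1/2<a\nu/2<b$. Choose $b'\in(1/2,a\nu/2)$ and set $d_k=k^{-b'}$. Then
$$r_k\ll\sigma_m\ll d_k\ll k^{-1/2}\ll r_m,$$
with each ratio of the order of a power of $k$. By (6), the event $\mathcal E=\{\sum_{m\le i<k}B_i|\zeta_i|\le d_k\}$ has probability $1-o(1)$. On $\mathcal E$, for $|x|=O(k^{-1/2})$,
$$1-\prod_{B_i=1}w_i(X_i)\le C(|x|^2+d_k^2)\sum_iiB_i.\tag{10}$$
The last sum has mean at most $Y_k$, and $d_k^2Y_k\to0$.

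For $|x|\le r_k$, it follows from (5), (9) and (10) that $v_k(x)=\mathbf E[v_m(X_m);\mathcal E]+o(1)$. Neither $\mathcal E$ nor $X_m-x$ depends on $x$. Moreover, $|\partial_j\varphi_i|\le\varphi_i/\sigma_i$ implies $|\nabla v_m|\le C/\sigma_m$. Hence the oscillation of $v_k$ on $|x|\le r_k$ tends to zero.

Applying this conclusion along powers of two gives $v_m=W+o(1)$ on $|x|\le r_m$. Consequently, uniformly for $|x|=O(k^{-1/2})$,
$$v_k(x)=W\,\mathbf E\Big[\prod_{B_i=1}w_i(X_i);\mathcal E\Big]+o(1).\tag{11}$$

**Step 5: the growth of $G_k$.** Put $h_k=\log(G_k/k^\theta)$. Since $v_k$ is bounded, (3) gives $Z_k\le k(Ce^{h_k}+o(1))$. The increment
$$h_{k+1}-h_k=\log(1+1/Z_k)-\theta\log(1+1/k)$$
is therefore positive whenever $h_k$ is below some constant. It is always at least $-\theta/k$. Thus $h_k$ is bounded below, and
$$Y_k\le\sum_{i<k}i\log\frac{G_{i+1}}{G_i}=\sum_{j<k}\log\frac{G_k}{G_j}\le k(h_k+C).$$

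By (10) and (11), $v_k\ge W/2$ on $|x|\le cY_k^{-1/2}$. As $\int u_k=k$, this yields $G_k\le CkY_k^\alpha$. Hence $e^{h_k}\le C(h_k+C)^\alpha$, so $h_k$ is also bounded above. It follows that $Y_k\le Ck$ and
$$u_k(x)\ge ck^\theta\qquad(|x|\le ck^{-1/2}).\tag{12}$$
Now (3) gives $Z_k\ge ck$.

**Step 6: conclusion.** Let $x=y/\sqrt k$ with $y$ bounded. On $\mathcal E$ we have $kV(X_i)=Q(y)+o(1)$ uniformly in $i$. Since $Y_k\le Ck$ and $\gamma_i=1/Z_i+O(i^{-2})$, formula (11) becomes
$$v_k(y/\sqrt k)=W\prod_{m\le i<k}\big(1-\gamma_i(1-e^{-iQ(y)/k})\big)+o(1)=We^{-S_k(Q(y))}+o(1).$$
The functions $S_k$ are uniformly Lipschitz, and $\sigma_k\sqrt k\to0$. So (3) gives both (2) and $\|f_k\|\le C$. The reference point satisfies $kV(\bar z)>R$ with probability at most $ke^{-R}/Z_k\le Ce^{-R}$, which proves tightness.

Finally, let $\kappa>0$ be small. The conditional probabilities of $|z_{k+1}|\le k^{-\theta/D-\kappa}$ are $O(k^{-1-D\kappa})$, so only finitely many of these events occur. In the other direction, use (12) and apply (1) with $D\kappa/3$ in place of $\delta$. This shows that the ball of radius $k^{-\theta/D+\kappa}$ eventually contains one of $z_1,\dots,z_k$. Since $\theta/D=1/2+1/D$, the proof is complete. ∎

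### 3.2 Convergence to the Dickman profile in low dimensions

**Theorem 2.** *Let $D\le3$. In almost every successful run, $Z_k/k\to1/\theta$, and $f_k\to f_*$ locally uniformly and in $L^1$. In particular, the conditional law of $k\log(J(z^*)/J(z_{k+1}))$ converges to $\rho$.*

*Proof.* **Step 1: a delay equation.** Define $h(\log k)=h_k+\log(\theta W/N)$ and interpolate linearly. The function $h$ is bounded and Lipschitz, with slope $k/Z_k-\theta+o(1)$ on $(\log k,\log(k+1))$. Integrating (2) and using tightness gives
$$\frac k{Z_k}\Big\langle\exp\big(h(\log k)+\theta\operatorname{Ein}(q)-S_k(q)\big)\Big\rangle\longrightarrow\theta.\tag{13}$$

Every sequence $t_n\to\infty$ has a subsequence along which $h(t_n+\cdot)$ converges locally uniformly to a function $g$ on $\mathbb R$. The derivatives then converge weakly-\* in $L^\infty$. If $\log k-t_n\to t$, it follows that
$$S_k(q)\to\int_{-\infty}^0(1-e^{-qe^r})(\theta+g'(t+r))\,dr=\theta\operatorname{Ein}(q)+g(t)-H(t,q),\tag{14}$$
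where integration by parts gives
$$H(t,q)=e^{-q}g(t)+\int_0^1g(t+\log s)\,qe^{-qs}\,ds.$$
By (13) and dominated convergence, $k/Z_k\to\theta/\langle e^{H(t,q)}\rangle$. Therefore $g$ is continuously differentiable and
$$(\theta+g'(t))\,\langle e^{H(t,q)}\rangle=\theta.\tag{15}$$

**Step 2: upper and lower limits.** Let $\ell=\liminf h$ and $\Delta=\limsup h-\ell$. Every limit $g$ takes values in $[\ell,\ell+\Delta]$. Each endpoint equals $g(0)$ for some limit $g$. For such a limit $g'(0)=0$, so $\langle e^{H(0,q)}\rangle=1$.

At the upper endpoint, $H(0,q)\ge\ell+\Delta e^{-q}$. Jensen's inequality gives $\Delta\langle e^{-q}\rangle\le-\ell$.

At the lower endpoint, $H(0,q)\le\ell+\Delta(1-e^{-q})$. Also $H(0,q)\le\ell+\theta\operatorname{Ein}(q)$, because the limit in (14) is non-negative. From $\operatorname{Ein}(q)\le q$ we get $\langle e^{\theta\operatorname{Ein}(q)}\rangle\le(1+\theta)^\alpha$.

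Combining the two endpoints,
$$\Delta\langle e^{-q}\rangle\le\min\{\Psi(\Delta),\ \alpha\log(1+\theta)\},\qquad\Psi(\tau)=\log\langle e^{\tau(1-e^{-q})}\rangle.\tag{16}$$

**Step 3: inequality (16) forces $\Delta=0$.** For $\tau\ge0$, let $\rho_\tau$ be the probability density proportional to $q^{\alpha-1}\exp(-q-\theta\operatorname{Ein}(q)-\tau e^{-q})$. The mean of $w=e^{-q}$ under $\rho_\tau$ is $\omega(\tau)=1-\Psi'(\tau)$.

The identity $\int(q\rho_\tau)'\,dq=0$ says that $\theta w-1+(1-\tau w)\log w$ has mean zero. We have $\theta\le5/2$, and
$$\Theta_\tau(w)=\tfrac52w-1+(1-\tau w)\log w$$
is concave in $w$. Hence $\Theta_\tau(\omega(\tau))\ge0$ by Jensen's inequality.

For $0<w<1$, the function $\Theta_\tau(w)$ increases with $\tau$, and it strictly increases with $w$ while $\tau w\le1$. Moreover,
$$\Theta_0(\tfrac35)=\tfrac12-\log\tfrac53<0,\qquad\Theta_1(\tfrac12)=\tfrac14-\tfrac12\log2<0,$$
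$$\Theta_{5/2}(\tfrac25)=0,\qquad\Theta_{10/3}(\tfrac3{10})=-\tfrac14.$$
Thus $\langle e^{-q}\rangle=\omega(0)>3/5$. Also, $\Psi'$ is at most $1/2$, $3/5$ and $7/10$ on $[0,1]$, $[1,5/2]$ and $[5/2,10/3]$ respectively. Integration gives $\Psi(\tau)\le3\tau/5$ on $[0,10/3]$. For $\tau>10/3$ we have
$$\alpha\log(1+\theta)\le\tfrac32\log\tfrac72<2<3\tau/5.$$
The right-hand side of (16) is therefore at most $3\Delta/5$, and so $\Delta=0$.

Every limit $g$ is now constant. Hence $k/Z_k\to\theta$ and $S_k\to\theta\operatorname{Ein}$. The theorem follows from (2), tightness and Scheffé's lemma. ∎

### 3.3 Absence of a limiting profile in high dimensions

Linearising (15) at $g=0$ and substituting $g=e^{\lambda t}$ gives $\lambda\chi(\lambda)=0$, where
$$\chi(\lambda)=1+\theta\int_0^1s^{\lambda-1}\langle e^{-sq}\rangle\,ds,\qquad\operatorname{Re}\lambda>0.$$
This function depends only on $D$.

**Lemma 2.** *There is $D_0$ such that, for every $D\ge D_0$, the function $\chi$ has a zero with positive real part.*

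*Proof.* Put $L=\log\theta$, $E_1(q)=\int_q^\infty e^{-s}s^{-1}ds$ and $\Phi=e^{-\theta E_1}$. The difference $\operatorname{Ein}(q)-E_1(q)-\log q$ is constant. So the density of $\rho$ is proportional to
$$\Phi'(q)/q=\theta q^{-2}e^{-q}\Phi(q).$$
We use the bounds $e^{-q}/(q+1)\le E_1(q)\le e^{-q}/q$. For large $D$ they give $\int\Phi'(q)q^{-1}dq\ge\Phi(L)/L\ge1/(2L)$. Hence
$$\rho(q>2L)\le1-\Phi(2L)\le\tfrac12.$$
Let $l=L-3\log L$. The function $q^{-2}e^{-2E_1(q)}$ is bounded and $E_1(l)\ge L^2/\theta$. Therefore $\rho(q\le l)\le CL^2\theta e^{-L^2/2}$ with an absolute constant $C$, and
$$\langle e^{-q}\rangle\le e^{-l}+\rho(q\le l)\le2L^3/\theta.$$

For real $\lambda\ge L+1$ and $0<s\le1$ we have $s^{\lambda-1}\le\theta^{s-1}$. Also $\langle e^{-sq}\rangle\le\langle e^{-q}\rangle^s\le2L^3\theta^{-s}$. Thus
$$1\le\chi(\lambda)\le1+2L^3\qquad(\lambda\ge L+1).\tag{17}$$
For $s\le1/4$ we have $\langle e^{-sq}\rangle\ge\frac12\theta^{-1/2}$, which gives
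$$\chi(L/4)\ge\frac2L\,e^{L(1-\log2)/2}.\tag{18}$$

Suppose that $\chi$ has no zero in the right half-plane for infinitely many $D$. For these $D$, the functions $\zeta\mapsto L^{-1}\log|\chi(L\zeta)|$ are harmonic there and non-negative on the real axis. They are locally uniformly bounded above, since $|\chi(\lambda)|\le1+\theta/\operatorname{Re}\lambda$. By Harnack's inequality, a subsequence converges locally uniformly to a harmonic function.

By (17) the limit vanishes on $(1,\infty)$. Being real-analytic, it vanishes on $(0,\infty)$. By (18) it is positive at $1/4$, a contradiction. ∎

**Theorem 3.** *Suppose that $\chi$ has a zero $\lambda_0$ with $\operatorname{Re}\lambda_0>0$, as it does for all $D\ge D_0$. Then, in almost every successful run, the measures $f_k(y)\,dy$ have no weak limit.*

*Proof.* We couple the run to a perturbed copy with almost the same law, and show that the two cannot both converge.

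**Step 1: the only possible limit.** Suppose that $f_k\,dy\to\mu$ in a run satisfying (3) and Theorem 1. By (3),
$$\frac{Z_k}k=\frac1k\sum_{1\le i<k}\int f_i(y)\,w_k(y/\sqrt i)\,dy+o(1)\longrightarrow\int_0^1\!\!\int e^{-Q(y)/s}\,\mu(dy)\,ds.$$
Since $G_k\asymp k^\theta$, this limit equals $1/\theta$. Then (2) gives $f_k\to f_*$ locally uniformly.

Assume that this happens with positive probability. By Egorov's theorem, there is a set $\Omega_0\subset P^{\mathbb N}$ of positive probability on which both convergences are uniform. We may also require that $\|f_k\|\le C$ and $G_k\asymp k^\theta$ hold on $\Omega_0$ with fixed constants.

From now on, $o(1)$ refers to $n\to\infty$, uniformly in $k\ge n$ and over runs in $\Omega_0$.

**Step 2: a perturbed run.** Let $\eta=n^{-1/2-\delta}$. Put $\eta_k=\eta$ for $n\le k<2n$, and $\eta_k=0$ otherwise. We construct a sequence $z'$ with $z_k'=z_k$ for $k\le n$. Let $p_k'$ and $Z_k'$ be given by the formulae of Section 2, applied to $z'$.

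Let $\psi_k$ be the uniform density on $\{p_k'\ge k^\alpha/\log k\}$ if this set has volume at least $k^{-\alpha}$, and let $\psi_k=p_k'$ otherwise. In both cases $\psi_k\le p_k'\log k$. If $z'\in\Omega_0$, then $\|\psi_k\|=o(k^\alpha)$, because $f_*$ is positive everywhere.

For $k\ge n$, draw $z'_{k+1}$ from the density
$$\tilde p_k=(1-\eta_k)p_k'+\eta_k\psi_k,$$
maximally coupled with $z_{k+1}$. On the event that the two new points differ, their conditional sub-probability densities are $(p_k-\tilde p_k)_+$ and $(\tilde p_k-p_k)_+$.

The relative entropy of the law of $z'$ with respect to that of $z$ is at most
$$\sum_k\mathbb E\int\frac{(\tilde p_k-p_k')^2}{p_k'}\le n\eta^2\log(2n)\longrightarrow0.$$
By Pinsker's inequality, their total variation distance tends to zero. Approximate $\Omega_0$ by sets depending on finitely many coordinates, on which $z$ and $z'$ agree for large $n$. This gives
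$$\mathbb P(z\in\Omega_0,\ z'\in\Omega_0)\longrightarrow\mathbb P(z\in\Omega_0)>0.$$

Put $U_k=\sum_{n\le i<k}(p_i-\tilde p_i)$ and $\bar U_k=\sum_{n\le i<k}|p_i-\tilde p_i|$. Apply (1) to $F(z_i)\mathbf 1_{z_i\ne z_i'}$ and $F(z_i')\mathbf 1_{z_i\ne z_i'}$, using a grid as before. With probability $1-o(1)$,
$$\sum_{i\le k}\big(F(z_i)-F(z_i')\big)=\int FU_k+O\Big(k^{-\delta}\!\int F\bar U_k+k^{2\delta}(1+\|F\|)\Big)\tag{19}$$
for all $k\ge n$, for $F=w_k$, and for all $F=w_kK_k(\cdot,x)$ with $x\in P$. For every large $n$ we can therefore fix a pair $z,z'\in\Omega_0$ satisfying (19).

**Step 3: an equation for the difference.** The zeros of $\chi$ are countable. Choose $\beta\in(0,\operatorname{Re}\lambda_0)$ such that none lies on the line $\operatorname{Re}\lambda=\beta$. Define
$$\xi_k=\frac{Z_k'}{Z_k}-1+\eta_k,\qquad\mathcal X=\sup_{k\ge n}\Big(\frac nk\Big)^\beta|\xi_k|,\qquad\mathcal Y=\sup_{k\ge n}\Big(\frac nk\Big)^\beta\frac{\|\bar U_k\|}{k^\theta}.$$
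Both suprema are finite, since $z,z'\in\Omega_0$.

The choice of $\delta$ gives $k^{2\delta-\theta}\sigma_k^{-D}\le Ck^{-1/2-2\delta}=o(\eta)$. Thus (19) yields
$$p_k-\tilde p_k=\frac{(w_kU_k)*\varphi_k}{Z_k}+\xi_kp_k'+R_k,\qquad\|R_k\|\le o(1)\,k^\alpha(k/n)^\beta(\mathcal Y+\eta),\tag{20}$$
where $R_k$ includes the term $-\eta_k\psi_k$. It also yields
$$\xi_k=\eta_k-\frac1{Z_k}\int w_kU_k+o(1)(k/n)^\beta(\mathcal Y+\eta).\tag{21}$$

Equation (20) says that $U_{k+1}=(G_{k+1}/G_k)T_kU_k+\xi_kp_k'+R_k$. Since $U_n=0$,
$$U_k=\sum_{n\le i<k}\frac{G_k}{G_{i+1}}\,T_{i+1,k}(\xi_ip_i'+R_i).\tag{22}$$
Using $G_k/G_{i+1}\le C(k/i)^\theta$ and $\|p_i'\|\le Ci^\alpha$, we obtain
$$\|U_k\|\le Ck^\theta(k/n)^\beta\big(\mathcal X+o(1)(\mathcal Y+\eta)\big).$$
Insert this bound in (20) and sum over $k$. This gives $\mathcal Y\le C\mathcal X+o(1)(\mathcal Y+\eta)$, and hence $\mathcal Y\le C\mathcal X+o(\eta)$.

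Substituting (22) in (21) now gives
$$\xi_k+\sum_{n\le i<k}M_{ik}\xi_i=\eta_k+o(1)(k/n)^\beta(\mathcal X+\eta),\tag{23}$$
where
$$M_{ik}=\frac{G_k}{G_{i+1}Z_k}\int w_k\,T_{i+1,k}p_i',\qquad0\le M_{ik}\le C/i.$$

**Step 4: the limiting kernel.** Fix $s_0>0$ and let $s=i/k\in[s_0,1)$. By (5), (6) and the definition of $\Omega_0$, locally uniformly in $y$,
$$\frac{G_k}{G_{i+1}}T_{i+1,k}p_i'(y/\sqrt k)=i^\alpha\Big[f_*(\sqrt s\,y)\exp\Big(\theta\int_s^1e^{-rQ(y)}\frac{dr}r\Big)+o(1)\Big].$$
We have $\int_s^1e^{-rq}r^{-1}dr=-\log s-\operatorname{Ein}(q)+\operatorname{Ein}(sq)$. Multiply by $w_k/Z_k$ and integrate. Dominated convergence gives
$$iM_{ik}=\theta\langle e^{-sq}\rangle+o(1).$$
The terms with $i<s_0k$ contribute at most $Cs_0^\beta(k/n)^\beta\mathcal X$ to (23). The same bound holds with the limiting kernel in place of $M_{ik}$, and $s_0$ is arbitrary.

For $t\ge0$, set $\xi(t)=\xi_{\lfloor ne^t\rfloor}$ and $\Lambda(t)=\theta\langle\exp(-qe^{-t})\rangle$. Let both functions vanish for $t<0$. Then (23) becomes
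$$\xi+\Lambda*\xi=\eta\mathbf 1_{[0,\log2)}+R,\qquad|R(t)|\le o(1)\,e^{\beta t}(\mathcal X+\eta)\mathbf 1_{t\ge0}.\tag{24}$$
The Laplace transform of $\Lambda$ is $\chi-1$.

**Step 5: the contradiction.** We use Wiener's lemma [16]: if $F\in L^1(\mathbb R)$ and $1+\hat F$ has no real zero, then $(1+\hat F)^{-1}=1+\hat F_1$ for some $F_1\in L^1(\mathbb R)$.

By the choice of $\beta$, it applies to $F(t)=e^{-\beta t}\Lambda(t)$. Multiplying (24) by $e^{-\beta t}$ and inverting gives $\mathcal X\le C\eta+o(1)(\mathcal X+\eta)$. Hence $\mathcal X\le C\eta$.

Since $\operatorname{Re}\lambda_0>\beta$, we may take the Laplace transform of (24) at $\lambda_0$. The left-hand side vanishes because $\chi(\lambda_0)=0$. Therefore
$$0=\eta\,\frac{1-2^{-\lambda_0}}{\lambda_0}+o(\eta).$$
As $|2^{-\lambda_0}|<1$, this is impossible for large $n$. ∎

**Remark.** No other magnification $b_k>0$ gives a limit law different from the point mass at $0$. By tightness and boundedness of the profiles, it would have to satisfy $b_k\asymp\sqrt k$. By (2), every limit point of $f_k$ has the form $\exp(-Q+O(\log(2+Q)))$. No such density is a non-trivial dilation of another. So $b_k/\sqrt k$ would converge, and then so would $f_k\,dy$.

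## 4 Discussion

Selection in SoFA acts on a population that earlier selection has already shaped. In the Dickman profile, the factor $e^{-Q}$ comes from the current round, and $e^{-\theta\operatorname{Ein}(Q)}$ comes from all previous rounds. The second factor decreases with $Q$, so the limiting loss is stochastically smaller than the gamma law obtained by exact sampling from $J^k$. Importance-sampling methods such as [17] differ in this respect, since their weights are designed to recover the Boltzmann distribution.

The same memory explains the instability. A family grows while selection cannot distinguish it from the optimum, and makes up the bulk of the parents only later. A period of fast growth therefore raises $Z_k$ after a delay, and this slows subsequent growth. The strength $\theta$ of this feedback increases with the dimension. Because $\chi>1$ on the positive real axis, every unstable mode is oscillatory. A related transition occurs for $m$-ary search trees when $m>26$ [18]. There the oscillations affect the fluctuations, whereas here the leading-order distribution fails to converge.

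Theorem 1 also bears on the stopping rule suggested in [5], which uses the standard deviation of the trial distribution. A truncated Cauchy mutation has variance of order $\sigma_k$, so this standard deviation is at least $ck^{-a/4}$. It thus overstates the width $k^{-1/2}$ of the peak by a power of $k$. An interquartile range has the correct order in every dimension. We do not claim that these rates are optimal among algorithms, since suitably adapted step sizes give geometric local convergence [19].

Several questions remain open.

- The proof of Lemma 2 gives no numerical value of $D_0$. The dimensions between $4$ and $D_0$ are undecided, and we do not know on which side the values $D=45$ and $D=81$ used in [5] fall.
- Theorem 3 concerns individual runs. It does not show that the profile is asymptotically periodic in $\log k$, and it says nothing about averages over runs.
- We have not treated $a=1$, $a\ge1+1/D$, or the growing exponent used in the experiments of [5].

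## 5 Summary

For Cauchy mutations with $\epsilon_k=k^{-a}$ and $1<a<1+1/D$, a successful run of SoFA localises on the scale $k^{-1/2}$, and its best point lies at distance $k^{-1/2-1/D+o(1)}$ from the maximum. In dimensions one to three, the peak almost surely takes the Dickman shape, which does not depend on $a$ and depends on $J$ only through $Q$. In all sufficiently high dimensions, the peak almost surely has no limiting shape.

## Appendix A. Approach to the maximum

*Proof of Lemma 1.* Let $e_k=\min_{i\le k}V(z_i)$. Comparing each weight with that of the best point gives
$$\mathbb P\big(V(\bar z)>e_k+t/k\mid z_1,\dots,z_k\big)\le ke^{-t}.\tag{25}$$

On the ellipsoid $Q=1$ the gradient of $Q$ does not vanish. By compactness and homogeneity, changing one suitable coordinate always reduces $Q$ by a fixed factor. Hence there are $\kappa,l_0>0$ with the following property. If $0<l\le l_0$ and $V(y)\le(1+\kappa)l$, then there is a point $y'$, differing from $y$ in at most one coordinate, such that the cube with centre $y'$ and half-side $\kappa\sqrt l$ lies in $P\cap\{V\le(1-\kappa)l\}$.

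Suppose also that $l\ge\sigma_k^2$. A mutation of $y$ then lands in this cube with probability at least $c\sigma_k$. Indeed, $|y-y'|\le C\sqrt l$, so the changed coordinate contributes a factor at least $c\sigma_k/\sqrt l$. Each other coordinate contributes at least a constant.

Together with (25) for $t=\log(2k)$, this shows that for large $k$,
$$\mathbb P\big(e_{k+1}\le(1-\kappa)e_k\mid z_1,\dots,z_k\big)\ge c\sigma_k\quad\text{whenever}\quad\frac{\log(2k)}{\kappa k}\le e_k\le l_0 .$$

Consider the event $\{e_k\le l_0,\ e_{2k}>\log(2k)/(\kappa k)\}$. On it, at most $C\log k$ such reductions occur between steps $k$ and $2k$, while their conditional probabilities sum to at least $ck^{1-a/2}$. Since $2\delta<1-a/2$, inequality (1) bounds the probability of this event by $2e^{-k^\delta}$ for large $k$.

Thus, almost surely, $e_k=O(k^{-1}\log k)$ provided $e_k\le l_0$ for some $k$. The latter event has positive probability. This proves the first assertion, and (25) then gives the third.

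Now assume the single-coordinate condition. By compactness of $\{V\ge l_0\}$ and continuity, there is $\kappa'>0$ such that a mutation of any point of this set lowers $V$ by at least $2\kappa'$ with probability at least $c\sigma_k$. By (25), for large $k$ and while $e_k>l_0$, the value $e_k$ falls by at least $\kappa'$ with conditional probability at least $c\sigma_k$. Since $\sum\sigma_k=\infty$, the conditional Borel–Cantelli lemma shows that the level $l_0$ is reached almost surely. ∎

For $0<a<1$, the same descent argument gives $e_k=O(\sigma_k^2)$ in almost every successful run. For each fixed $r>0$, every step then lands in $\{V\le r\sigma_k^2\}$ with conditional probability bounded below, so $e_k=o(\sigma_k^2)$ by (1). As $k^{-1}\log k=o(\sigma_k^2)$, inequality (25) gives $\bar z/\sigma_k\to0$ in conditional probability. The conditional law of $z_{k+1}/\sigma_k$ therefore converges to the product of $D$ standard Cauchy laws.
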